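# Lower Bounds for Maximum Likelihood Loss Tomography on General Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicast loss tomography has the same local likelihood equations on a tree and on a general topology whose trees share everything below the nodes where they merge. Zhu and Deng used such equations to divide a general network into independent trees. The equations give the maximum likelihood estimate (MLE) only if their solution has no negative loss rate. This paper shows that, without this proviso, the two topologies are far apart. We assume Bernoulli losses and nondegenerate counts.

With $r$ receivers and a fixed number $j\ge1$ of merges, obtaining the MLE exactly requires solving polynomials of degree $\Theta(r^{j+1})$ in the worst case, even if radicals are free. Degree $r$ suffices on a tree. With $m$ links the worst case is $2^{\Theta(m)}$. The lower bounds hold on binary networks with two sources, where the local equations are linear. On another two-source family, which has unbounded branching and some lossless links, exponential degree is needed with probability $1-e^{-\Omega(m)}$ in the large-sample limit.

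Approximation also separates the two topologies. On a tree the MLE can be approximated in NC. With two sources, at most four children per node and counts written in binary, approximating one of its coordinates within $0.04$ is P-hard.

## I. Introduction

The loss rates of the links inside a large network are seldom open to direct measurement. Loss tomography infers them from probes that are multicast from sources to receivers. For a single tree, the likelihood equations reduce to one polynomial per node, whose degree is one less than the number of children [2].

Most networks need several trees to cover them. Zhu and Deng [1] pooled the counts of all sources on each link and obtained a polynomial of the same degree at the nodes where trees merge. They then proposed to cut the network at those nodes and to estimate the resulting trees in a fixed order. Deng, Li, Zhu and Liu [4] went further and solved the equations of all nodes in parallel. These results suggest that a general topology is no harder than a tree.

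The local equations ignore the constraint that a loss rate is nonnegative. When a link is lossless, this constraint binds with a probability that does not vanish as more probes are sent. This paper asks whether the low degree and the decomposition can be kept when the constraint is enforced. Both survive on a tree, and we prove barriers to both for two sources.

### A. Contribution and Paper Organization

All results use the model of [1], with counts that satisfy the regularity condition (4) below. We first give a likelihood equation that is valid over the whole parameter cube. For the tree topology, it can be solved exactly with polynomials of degree at most the number $r$ of receivers, and approximately in NC. For the general topology there are three contributions.

1. **Each merge raises the exponent by one.** With a fixed number $j\ge1$ of merges, the worst-case degree needed is $\Theta(r^{j+1})$. With $m$ links it is $2^{\Theta(m)}$. The lower bounds come from an exact degree formula and a full symmetric Galois group. These are attained, for suitable loss rates, on every network of two overlapping trees that has a receiver belonging to only one of them.
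2. **Exponential degree can be typical.** On one explicit family with lossless links and unbounded branching, it occurs with large-sample probability $1-e^{-\Omega(m)}$. The other links may have any fixed common loss rate, such as 1%.
3. **Approximation is P-hard.** Unless P = NC, no decomposition that runs in NC approximates the MLE within $0.04$ on all two-source networks. This bound is for worst-case counts written in binary.

Section II reviews earlier work and fixes the notation. Section III derives the likelihood equation and solves it for trees. Section IV analyzes its degree, and Section V proves the degree lower bounds for random data. Section VI proves P-hardness. Section VII concludes.

## II. Related Works and Problem Formulation

### A. Related Works

Cáceres *et al.* [2] derived the polynomial estimator for a tree. Bu *et al.* [3] studied collections of trees and estimated the loss rates by EM and by weighted averaging. Pooled statistics and decomposition at joint nodes were developed in [1], [5], [6].

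The closest work is that of Deng *et al.* [4]. They showed that the model is an exponential family, which we use in Lemma 1. They also showed that the local solution is the MLE for large samples when all true loss rates lie in $(0,1)$. When the local solution leaves the parameter cube, they give no guarantee, and suggest sending more probes, projecting onto the cube or searching its boundary. Our bounds concern this remaining case. We know of no earlier lower bound for it.

Several ideas come from elsewhere. Bajaj [7] used Galois groups to rule out exact solutions of optimization problems, and the degree of likelihood equations is studied in [8]. Our tree recursion is an analogue of isotonic regression on a rooted tree [9]. Isotonic regression on general orders is related to network flow [10]. Simulating a circuit with geometrically decreasing weights goes back to the P-completeness proof for maximum flow [11].

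### B. Notation

A *network* is a directed acyclic graph $(V,E)$ with $m=|E|$ links and at most one directed path between any two nodes. Link $e$ runs from $e^-$ to $e^+$. The links entering and leaving $v$ form the sets $\mathrm{in}(v)$ and $\mathrm{out}(v)$.

A *source* has no in-link and one out-link, its *root link*. A *receiver* has no out-link and one in-link, a *leaf link*. All other nodes are *internal*, and have at least one in-link and at least two out-links. Links that are not leaf links are *inner*. A network is *binary* if every internal node has two out-links.

Each source multicasts to all nodes that it can reach, and these form a tree. A *joint node* has more than one in-link. The number of *merges* is $j=\sum(|\mathrm{in}(v)|-1)$, summed over the joint nodes. The number of receivers is $r$.

Link $e$ drops each probe independently with probability $\theta_e$. Put $\alpha_e=1-\theta_e$. Let $\beta_v$ be the probability that a probe at $v$ reaches some receiver. Then $\beta_v=1$ at receivers, and elsewhere

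$$1-\beta_v=\prod_{e\in \mathrm{out}(v)}\xi_e,\qquad \xi_e=1-\alpha_e\beta_{e^+}.\tag{1}$$

Source $s$ sends $n_s$ probes. The expected number $W_v$ of probes that reach $v$ satisfies

$$W_s=n_s,\qquad W_v=\sum_{e\in \mathrm{in}(v)}\alpha_eW_{e^-}.\tag{2}$$

We call $\theta$ *admissible* if $0<\theta_e<1$ on leaf links and $0\le\theta_e<1$ on inner links.

### C. Internal View and Regular Data

The *internal view* $n_e$ of [1] counts the probes that reach at least one receiver through $e$. Write $\mathbf n=(n_e)_{e\in E}$, and put $n_v=\sum_{e\in\mathrm{in}(v)}n_e$ when $v$ is not a source. The log-likelihood is

$$L(\theta)=\sum_{e\in E}\big[n_e\log\alpha_e+(n_{e^-}-n_e)\log\xi_e\big].\tag{3}$$

The MLE $\hat\theta$ maximizes $L$ over $[0,1]^E$. As in [4], the data are *regular* if

$$0<n_e<n_{e^-}\ \ (e\in E),\qquad n_v<\sum_{e\in\mathrm{out}(v)}n_e\ \ (v\text{ internal}).\tag{4}$$

Every regular integer vector is a possible outcome. To realize it, visit the nodes from the sources down, and at each internal node $v$ cover the $n_v$ confirmed probes by subsets of sizes $n_e$, $e\in\mathrm{out}(v)$. If the true parameter is admissible, the expected counts satisfy (4). The data are then regular with probability tending to one when every source sends $n\to\infty$ probes.

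For $x>0$ and $0\le g_i\le x$, define

$$\Phi(x;g_1,\dots,g_d)=x\Big(1-\prod_i\big(1-\tfrac{g_i}{x}\big)\Big)=\sum_i g_i\prod_{l<i}\big(1-\tfrac{g_l}{x}\big).\tag{5}$$

The first form shows that $\Phi$ is nondecreasing in each $g_i$, and the second that it is nondecreasing in $x$. For $d\ge2$, the union bound and Bonferroni's inequality give

$$\frac{g_1g_2}{x}\le\sum_i g_i-\Phi(x;g)\le\sum_{i<l}\frac{g_ig_l}{x}.\tag{6}$$

The expectation of $n_e$ is $\mu_e=W_{e^-}\alpha_e\beta_{e^+}$. For $\theta\in[0,1)^E$ we have $\xi_e=1-\mu_e/W_{e^-}$, so every internal node satisfies

$$\sum_{e\in\mathrm{in}(v)}\mu_e=W_v\beta_v=\Phi\big(W_v;(\mu_e)_{e\in\mathrm{out}(v)}\big).\tag{7}$$

## III. Likelihood Equation and Solution

### A. Likelihood Equation on the Whole Cube

Let $\mathcal Y_s\subset\{0,1\}^E$ consist of the indicator vectors of unions of paths from source $s$ to receivers, including the empty union. These are the possible contributions of one probe to $\mathbf n$. For admissible $\theta$, put $\eta_e=\log(\alpha_e/\xi_e)$ on leaf links and $\eta_e=\log(\alpha_e(1-\beta_{e^+})/\xi_e)$ on inner links. These are the natural parameters of [4].

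**Lemma 1.**

*(a) The map $\theta\mapsto\eta$ is a bijection from the admissible parameters onto $\{\eta:\eta_e\le0\text{ on inner links}\}$. Its Jacobian is triangular with nonzero diagonal. On an inner link, $\eta_e=0$ if and only if $\theta_e=0$.*

*(b) The sets $\mathcal Y_s$ together generate the group $\mathbb Z^E$.*

*(c) For admissible $\theta$, every $y\in\mathcal Y_s$ has positive probability, and*

$$L=\eta\cdot\mathbf n-\Lambda(\eta),\qquad\Lambda(\eta)=\sum_s n_s\log\sum_{y\in\mathcal Y_s}e^{\eta\cdot y}.\tag{8}$$

*Moreover, $\nabla\Lambda=\mu$, and $\nabla^2\Lambda$ is positive definite on $\mathbb R^E$.*

*Proof.* (a) The value $\eta_e$ depends only on $\theta_e$ and the links below $e$. With the latter fixed, $\partial\eta_e/\partial\theta_e<0$. The range of $\eta_e$ is $\mathbb R$ on a leaf link and $(-\infty,0]$ on an inner link.

(b) Let $v$ be an internal node in the tree of $s$. Take two paths from $s$ to receivers that separate at $v$. The sum of their indicators minus the indicator of their union is the indicator of the path to $v$. Thus the group contains the indicator of the path from $s$ to every node of its tree. Differences of these give all unit vectors.

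(c) The probability of $y$ is $\prod_e\alpha_e^{y_e}\xi_e^{y'_e-y_e}$, taken over the tree of $s$. Here $y'_e$ is the coordinate of the parent link, or 1 for the root link. By (1), this equals $(1-\beta_s)e^{\eta\cdot y}$, which gives (8). The gradient and Hessian of $\Lambda$ are the mean and covariance of $\mathbf n$. Each $\mathcal Y_s$ contains 0, so by (b) no nonzero linear form is constant on every $\mathcal Y_s$. ∎

**Theorem 1.** *For regular data, the MLE is unique and admissible. It is the only solution in $[0,1)^E$ of*

$$\mu_e=\min\{n_e,\;W_{e^-}\beta_{e^+}\},\qquad e\in E.\tag{9}$$

*Proof.* The likelihood is continuous on the cube, so a maximizer exists. By (4), $L=-\infty$ if some $\theta_e=1$ or some leaf link is lossless. Hence every maximizer is admissible. By Lemma 1, the maximizer is unique, and among admissible points it is characterized by the first-order conditions

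$$\mu_e\le n_e,\quad\text{with equality whenever }\theta_e>0.\tag{10}$$

Since $\mu_e=\alpha_eW_{e^-}\beta_{e^+}$, conditions (9) and (10) are equivalent on $[0,1)^E$.

It remains to exclude a solution with a lossless leaf link. Call $e$ *bad* if $\beta_{e^+}=1$ and $W_{e^-}\le n_e$. A lossless leaf link is bad. Suppose that $e$ is bad and put $v=e^-$. Then (9) gives $\xi_e=0$, so $\beta_v=1$. Also $W_v\le n_e<n_v$, so $v$ is not a source. By (7), some $f\in\mathrm{in}(v)$ has $\mu_f<n_f$, and by (9) this link is bad too. This cannot continue forever in a finite acyclic graph. ∎

### B. Solution for the Tree Topology

For a single tree and $x>0$, put $G_v(x)=x$ at receivers. At internal nodes put

$$G_v(x)=\Phi\big(x;(\min\{n_e,G_{e^+}(x)\})_{e\in\mathrm{out}(v)}\big).$$

By induction, $G_v$ is continuous, nondecreasing and at most $x$. Let $T_v=\sup\{x:G_v(x)\le n_v\}\in[n_v,\infty]$. Recall that NC is the class of problems solvable in polylogarithmic time on polynomially many processors.

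**Theorem 2.** *On a tree with regular data, the MLE is given by*

$$W_s=n_s,\qquad W_{e^+}=\min\{W_{e^-},T_{e^+}\},\qquad\hat\theta_e=1-W_{e^+}/W_{e^-}.$$

*For each fixed $c$, it can be approximated within $m^{-c}$ in NC, with the counts written in binary.*

*Proof.* Define $W$ and $\theta$ by these formulas, so that (2) holds. We show from the receivers up that $W_v\beta_v=G_v(W_v)$. If this holds at $v=e^+$, then

$$\mu_e=G_v(W_v)=\min\{n_e,G_v(W_{e^-})\}.$$

Substituting into (7) completes the induction. The same display shows that $\mu_e\le n_e$, with equality if $W_v<W_{e^-}$. This is (10), so Theorem 1 applies.

For the second claim, $x\le T_v$ holds exactly when $G_v(x)\le n_v$. The quantity $\Pi_v=1-G_v(x)/x$ is zero at receivers, and elsewhere

$$\Pi_v=\prod_{e\in\mathrm{out}(v)}\max\{\Pi_{e^+},\ \max(0,1-n_e/x)\}.$$

For rational $x$, this is a formula of size $O(m)$ over the semiring $(\mathbb Q_{\ge0},\max,\times)$. Tree contraction evaluates such a formula in $O(\log m)$ parallel rounds of semiring operations [12]. Each intermediate value is zero or a product of at most $m$ inputs, so it has polynomial length.

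Now $1\le W_v\le n_s$. Test in parallel all $x=2^p(1+q/b)$ with integers $0\le p\le\log_2n_s$ and $0\le q<b$. This locates each $W_v$ within a factor $1+1/b$, and hence each $\hat\theta_e$ within $O(1/b)$. ∎

### C. Similarity and Difference from Previous Equations

If every minimum in (9) equals $n_e$, then (7) becomes

$$n_v=\Phi\big(W_v;(n_e)_{e\in\mathrm{out}(v)}\big).\tag{11}$$

This is the local equation of [1], [2], [4]. It has degree $|\mathrm{out}(v)|-1$, so it is linear on a binary network.

When the other term of a minimum is smaller, the link is estimated to be lossless. In a tree such a link can be contracted, and the result is again a tree. A link into a joint node cannot be contracted in general, because the other source would gain routes that it does not have. The lower bounds below come from these links.

## IV. Degree Analysis for General Networks

### A. Goals and Background

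We allow an exact estimator to solve any number of polynomials, in any order, and we measure only their largest degree.

**Definition 1.** For a finite list $z$ of algebraic numbers, the *solving degree* $\sigma(z)$ is the least $d\ge1$ such that $z$ can be obtained from $\mathbb Q$ by arithmetic, radicals of any order, and roots of polynomials of degree at most $d$ whose coefficients have already been obtained.

All rational numbers are free. A lower bound on $\sigma(\hat\theta)$ therefore also covers estimators that branch on the data or use further counts, such as counts of joint receptions. The following fact is standard.

**Lemma 2.** *If $z$ has degree $D\ge5$ and Galois group $S_D$ over $\mathbb Q$, then $\sigma(z)=D$.*

*Proof.* Clearly $\sigma(z)\le D$. If $\sigma(z)<D$, there is a tower $\mathbb Q=F_0\subset\dots\subset F_l\ni z$ in which each step is the splitting field of a binomial or of a polynomial of degree less than $D$. The group of each step is solvable or has order at most $(D-1)!$.

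Let $G_i$ be the Galois group over $F_i$ of the minimal polynomial of $z$ over $\mathbb Q$. Then $G_{i+1}$ is normal in $G_i$, and $G_i/G_{i+1}$ is a quotient of the group of that step. If $G_i$ contains $A_D$ and $G_{i+1}$ does not, then $G_{i+1}$ is trivial. The quotient would be nonsolvable and of order at least $D!/2$, which is impossible. Hence $G_l\supseteq A_D$, contradicting $z\in F_l$. ∎

### B. Upper Bound

Let $Z=\{e:\hat\theta_e=0\}$. By (10), the MLE solves

$$\theta_e=0\ \ (e\in Z),\qquad\mu_e(\theta)=n_e\ \ (e\notin Z).\tag{12}$$

Call a node an *entry* if it is a source, or if it is internal and has an in-link outside $Z$. Put $x_s=n_s$ at sources. At an internal entry $u$, put

$$x_u=\sum_{e\in\mathrm{in}(u)\setminus Z}\alpha_eW_{e^-},\qquad c_u=\sum_{e\in\mathrm{in}(u)\setminus Z}n_e,$$

so that $c_u=x_u\beta_u$.

Write $u\rightsquigarrow v$ if a directed path in $Z$, possibly empty, leads from $u$ to $v$. Let $S_u=\{e\notin Z:u\rightsquigarrow e^-\}$. Expanding (1) and (2) along $Z$ gives, for every internal entry $u$,

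$$c_u=x_u\Big(1-\prod_{e\in S_u}\Big(1-\frac{n_e}{W_{e^-}}\Big)\Big),\qquad W_{e^-}=\sum_{\text{entries }u'\rightsquigarrow e^-}x_{u'}.\tag{13}$$

**Theorem 3.** *For every network and all regular data, $\sigma(\hat\theta)\le\min\{r^{j+1},12^m\}$. In particular, $\sigma(\hat\theta)\le r$ on a tree.*

*Proof.* A square polynomial system has at most as many isolated complex solutions as the product of its degrees [13]. If the coefficients are rational, this product also bounds the degree of each isolated solution, because its conjugates are isolated solutions too.

On the face $\theta_Z=0$, the Jacobian of $(\mu_e)_{e\notin Z}$ is a principal submatrix of $\nabla^2\Lambda$ times an invertible triangular matrix. So $\hat\theta$ is an isolated complex solution of (12).

Treat $W_v$ and $\beta_v$ at internal nodes as further unknowns. Equation (2) has degree at most 2. Equation (1) has degree at most $2|\mathrm{out}(v)|\le2^{|\mathrm{out}(v)|}$. Each equation of (12) has degree at most 3. The product of the degrees is at most $12^m$.

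For the other bound, we first show that the vector $x$ of the MLE is an isolated solution of (13). Let $x'$ be a nearby complex solution, with corresponding sums $W'$. Working upward from the receivers, define

- $\xi'_e=1-n_e/W'_{e^-}$ for $e\notin Z$, and $\xi'_e=1-\beta'_{e^+}$ for $e\in Z$;
- $\beta'_v=1-\prod_{e\in\mathrm{out}(v)}\xi'_e$, with $\beta'_v=1$ at receivers;
- $\alpha'_e=(1-\xi'_e)/\beta'_{e^+}$.

Then (1) holds, $\alpha'_e=1$ on $Z$, and $\alpha'_eW'_{e^-}=n_e/\beta'_{e^+}$ off $Z$. By (13), these last quantities sum to $x'_u$ over $\mathrm{in}(u)\setminus Z$, so (2) holds at all internal nodes. Thus $\theta'=1-\alpha'$ solves (12) and is near $\hat\theta$. It follows that $\theta'=\hat\theta$ and $x'=x$. The same formulas express $\hat\theta$ rationally in $x$.

System (13) splits over the connected components of the undirected graph $(V,Z)$. A component with $\nu$ nodes contains at least $\nu-1$ links of $Z$, and its nodes have at most $\nu+j$ in-links in total. It therefore has at most $j+1$ internal entries.

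After clearing denominators, the equation of $u$ is

$$(x_u-c_u)\prod_{e\in S_u}W_{e^-}=x_u\prod_{e\in S_u}(W_{e^-}-n_e).$$

The terms of degree $|S_u|+1$ cancel. The links of $S_u$ lead to disjoint sets of receivers, so $|S_u|\le r$. Each $x_u$ thus has degree at most $r^{j+1}$ over $\mathbb Q$. ∎

### C. A System with Full Symmetric Group

The lower bounds use a special case of (13). Fix $k\ge1$, $r_0\ge1$ and $r_1,\dots,r_k\ge2$. Let $x$, $w_1,\dots,w_k$ and $a_{il}$ $(0\le i\le k,\ 1\le l\le r_i)$ be indeterminates. Put $P_i(w)=\prod_l(1-a_{il}/w)$, and define

$$c_0=x\Big(1-P_0(x)\prod_{i=1}^kP_i(w_i)\Big),\qquad c_i=(w_i-x)\big(1-P_i(w_i)\big)\quad(1\le i\le k).\tag{14}$$

**Lemma 3.** *The $a_{il}$ and $c_i$ are algebraically independent. Over $K=\mathbb Q(a,c)$, the element $x$ has Galois group $S_D$ and degree*

$$D=(r_0+k-1)\,r_1r_2\cdots r_k.$$

*Proof.* For $i\ge1$, $c_i$ is a nonconstant function of $w_i$. Hence $x$, the $a_{il}$ and $c_1,\dots,c_k$ are algebraically independent. Let $K_0$ be generated by $c_1,\dots,c_k$ and all $a_{il}$ except $a_{01}$. We work over its algebraic closure $\bar K_0$. We will show that the last $k$ equations define a plane curve of degree $D$, and that the first equation cuts it with a generic line.

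*Step 1: one equation.* Fix $i\ge1$ and put $R_i(w)=w^{r_i}-\prod_l(w-a_{il})$. The equation for $c_i$ says that $x=\phi_i(w_i)$, where

$$\phi_i(w)=w-\frac{c_i}{1-P_i(w)}=\frac{w\,(R_i(w)-c_iw^{r_i-1})}{R_i(w)}.$$

The polynomial $R_i$ has $r_i-1$ distinct nonzero roots, because this is true when all $a_{il}=1$. The same holds for $R_i-c_iw^{r_i-1}$, because it is true when $c_i=0$. The two polynomials are coprime. So $\phi_i$ has degree $r_i$, with $r_i$ simple zeros and $r_i$ simple poles. One zero is $w=0$, and one pole is $w=\infty$.

At every pole of $\phi_i$ we have $P_i=1$. At every zero other than $w=0$, the value of $P_i$ is finite and nonzero, since $\phi_i(a_{il})=a_{il}-c_i\ne0$.

*Step 2: irreducibility.* No two of the maps $\phi_i$ share a branch value. By Step 1, such a value would be finite and nonzero. It would be algebraic over two fields generated by disjoint sets of indeterminates, and hence algebraic over $\mathbb Q$. But the discriminant in $w$ of $w(R_i-c_iw^{r_i-1})-xR_i$ is a nonzero homogeneous polynomial in $x$, $c_i$ and the $a_{il}$. It cannot vanish identically when $x$ is set to a nonzero constant.

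The Galois closures of the extensions $\bar K_0(w_i)/\bar K_0(x)$ therefore have disjoint branch sets. The intersection of one of them with the compositum of the others is unramified, so it is trivial by the Riemann–Hurwitz formula. Thus the extensions are linearly disjoint, and the equations $x=\phi_i(w_i)$ define an irreducible curve.

Let $\mathcal C$ be its smooth projective model. The map $x$ has degree $r_1\cdots r_k$ on $\mathcal C$ and is unramified over 0 and $\infty$. The points over 0 are all the tuples of zeros of the $\phi_i$. The points over $\infty$ are all the tuples of poles.

*Step 3: a plane model.* Put

$$Q=\prod_{l=2}^{r_0}\Big(1-\frac{a_{0l}}x\Big)\prod_{i=1}^kP_i(w_i),\qquad Y=x(1-Q).$$

Since $w_i=0$ implies $x=0$, all poles of $Q$ lie over $x=0$. The pole order at a point over 0 is

$$r_0-1+\sum_{i:\,w_i=0}r_i.$$

A fraction $1/r_i$ of these points have $w_i=0$, so the orders sum to $D$.

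The largest order occurs at exactly one point, where all $w_i=0$. The Laurent expansions of $Q$ at the points over 0 are its conjugates over $\bar K_0(x)$, each repeated $[\bar K_0(\mathcal C):\bar K_0(x,Q)]$ times. This index is therefore 1. Since $x=Y/(1-Q)$, the map $(Q,Y)$ is birational from $\mathcal C$ onto a plane curve $\Gamma$.

Over $x=\infty$ we have $Q=1$, and $x$ has simple poles, so $Y$ is finite there. Over $x=0$, the pole order of $Y$ is at most that of $Q$. Hence the line at infinity pulls back to the polar divisor of $Q$, and $\Gamma$ has degree $D$. The equations of the curve and the functions $Q,Y$ have coefficients in $K_0$, so $\Gamma$ is defined over $K_0$.

*Step 4: a generic line.* The first equation of (14) is

$$Y+a_{01}Q=c_0.$$

The left side is nonconstant on $\mathcal C$, so $a_{01}$ and $c_0$ are algebraically independent over $\bar K_0$. This proves the first claim and shows that the line is generic.

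Harris's uniform position theorem [14, Ch. III, §1] states that, over an algebraically closed field of characteristic zero, the $D$ points where a generic line meets an irreducible plane curve of degree $D$ have Galois group $S_D$. Thus $(Q,Y)$ has degree $D$ and group $S_D$ over $\bar K_0(a_{01},c_0)$. Because $\Gamma$ is defined over $K_0$, the same holds over $K$. Finally, $Q=(x-c_0)/(x-a_{01})$, so $K(x)=K(Q,Y)$. ∎

Clearing denominators in the minimal polynomial gives $H(X;a,c)\in\mathbb Z[a,c][X]$, of degree $D$ in $X$. The relation $H(x;a,c)=0$ is an identity under (14). It therefore holds at every numerical solution of (14) with $x,w_1,\dots,w_k\ne0$.

## V. Large Sample Lower Bounds

In this section the network and an admissible true parameter $\theta^*$ are fixed. Every source sends $n$ probes, and $n\to\infty$.

### A. Specialization at Random Counts

**Lemma 4.** *Let $H\in\mathbb Z[\mathbf n][X]$ have degree $D$ and Galois group $S_D$ when the counts are indeterminates. With probability tending to one, it has degree $D$ and Galois group $S_D$ over $\mathbb Q$ at the observed counts.*

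*Proof.* We use two facts from the theory of Hilbert irreducibility [15, §§9.2 and 13.2]. First, the integer points where the degree or the group drops form a thin set $\mathcal T$. Second, for a thin set $\mathcal T\subset\mathbb Z^m$ there are $\gamma<1$ and infinitely many primes $p$ such that $\mathcal T$ meets at most $\gamma p^m$ residue classes modulo $p$. By the Chinese remainder theorem, $\mathcal T$ meets an arbitrarily small fraction of the classes modulo a suitable $q$.

It suffices to show that $\mathbf n$ is asymptotically uniform modulo each fixed $q$. By Lemma 1(b), a nontrivial character $\chi$ of $(\mathbb Z/q)^E$ is nonconstant on some $\mathcal Y_s$. By Lemma 1(c), its mean on one probe of that source has modulus less than 1. The probes are independent, so $\mathbb E\chi(\mathbf n)\to0$. ∎

### B. Networks with Two Sources

With two sources, every joint node has two in-links, and each of these belongs to only one tree. In particular, no joint node lies below another.

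**Theorem 4.** *Consider any two-source network with joint nodes $v_1,\dots,v_j$, where $j\ge1$. Let $r_i$ receivers lie below $v_i$, and suppose that $r_0\ge1$ receivers are reached only by the first source. Let $Z^*$ consist of the inner links of the first tree other than its root link. Let $\theta^*$ be admissible and vanish exactly on $Z^*$.*

*With probability tending to a positive limit, the data are regular and the MLE of the first root link has Galois group $S_D$ over $\mathbb Q$ and degree*

$$D=(r_0+j-1)\,r_1\cdots r_j.$$

*Proof.* We first show that $Z=Z^*$ with positive limiting probability. The map $\bar\mu=\nabla\Lambda/n$ does not depend on $n$. Consider

$$(\eta,\lambda)\longmapsto\bar\mu(\eta)+\lambda,$$

where $\eta$ vanishes on $Z^*$ and $\lambda$ vanishes off $Z^*$. Its Jacobian is block triangular. One diagonal block is the identity, and the other is a principal submatrix of $\nabla^2\Lambda/n$. So the map is a local diffeomorphism at $(\eta^*,0)$.

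With probability tending to one, $\mathbf n/n$ has a preimage $(\eta,\lambda)$ near this point. The parameter corresponding to $\eta$ is admissible and vanishes exactly on $Z^*$. By (10), it is the MLE exactly when $\lambda\ge0$. By the central limit theorem and the delta method, $\sqrt n\,\lambda$ tends to a nondegenerate centered normal law on $\mathbb R^{Z^*}$. Hence $\Pr(\lambda\ge0)$ has a positive limit.

On this event, put $x=W_u$, where $u$ is the child of the first source, and put $w_i=W_{v_i}$. The entries in the component of $u$ are $u,v_1,\dots,v_j$, and $x_{v_i}=w_i-x$. Their equations (13) are exactly (14) with $k=j$, where

- the $a_{il}$ are the leaf counts of the first tree;
- $c_0$ is the count of its root link;
- $c_i$ is the count of the link by which the second tree enters $v_i$.

These are distinct coordinates of $\mathbf n$. The estimate of the root link is $1-x/n$, so Lemmas 3 and 4 give the claim on this event, apart from a set of vanishing probability. ∎

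For example, two binary trees with eight receivers each that share a subtree with four receivers give $D=16$. Their MLE can be unsolvable by radicals, although every local equation is linear.

**Corollary 1.** *Let $j\ge1$ and $r\ge3(j+1)$. Over all networks with $r$ receivers and $j$ merges, and all regular data,*

$$\Big\lfloor\frac r{j+1}\Big\rfloor^{j+1}\le\max\sigma(\hat\theta)\le r^{j+1}.$$

*Over all networks with at most $m$ links, the maximum is $2^{\Theta(m)}$. Both lower bounds hold for binary networks with two sources.*

*Proof.* The upper bounds are Theorem 3. For the lower bounds, take a binary first tree with $j$ disjoint subtrees of $r_1,\dots,r_j$ receivers and with $r_0$ further receivers. Connect the second source to the roots of those subtrees by a binary tree of $2j-1$ links. Apply Theorem 4 and Lemma 2.

Choosing $r_0,\dots,r_j$ as equal as possible gives the first bound. Choosing them all equal to 2, with $j\ge2$, gives $m=6j+2$ and $D=(j+1)2^j>2^{m/6}$. ∎

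### C. Exponential Degree with High Probability

The event used in Theorem 4 may have small probability. The next example shows that exponential degree can also be the usual outcome.

For $j\ge2$, the network $\mathcal N_j$ has two sources, with children $u$ and $u'$. Both $u$ and $u'$ are linked to each of $v_1,\dots,v_j$. Each $v_i$ has two receivers, and $u$ has one receiver of its own. Thus $m=4j+3$, and every local equation has degree at most $j$.

**Theorem 5.** *Fix $\rho\in(0,1)$. In $\mathcal N_j$, let the links $e_i=(u,v_i)$ be lossless, and let every other link have loss rate $\rho$. There are $C,c>0$, depending only on $\rho$, such that*

$$\liminf_{n\to\infty}\Pr\big(\sigma(\hat\theta)\ge2^{j/3}\big)\ge1-Ce^{-cj}.$$

*Proof.* By enlarging $C$, we may assume that $j$ is large. By (8), $L/n$ converges locally uniformly, in probability, to a strictly concave function with its maximum at $\eta^*$. So the MLE is consistent. With probability tending to one, the data are regular and $Z\subseteq\{e_1,\dots,e_j\}$. We work on this event.

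If $|Z|=k\ge1$, the equations (13) for the component of $u$ are (14) with $r_0=j-k+1$ and $r_1=\dots=r_k=2$. Here the $a_{0l}$ are the counts of the out-links of $u$ outside $Z$, and all parameters are distinct counts. There are finitely many possible sets $Z$. So Lemmas 2–4 give $\sigma(\hat\theta)\ge j2^k$, apart from an event of vanishing probability. It remains to show that $k\ge j/3$.

*A condition for $e_i\in Z$.* Let $x=W_u$ at the MLE, and let $b_i=n_{e_i}$. Let $a_{i1},a_{i2}$ be the leaf counts at $v_i$. The local equation (11) gives the values

$$\tilde W_i=\frac{a_{i1}a_{i2}}{a_{i1}+a_{i2}-n_{v_i}},\qquad\tilde\beta_i=1-\prod_{l=1}^2\Big(1-\frac{a_{il}}{\tilde W_i}\Big).$$

By (7) and (10), the MLE has $W_{v_i}\le\tilde W_i$. Hence $\beta_{v_i}\ge\tilde\beta_i$, with equality if $e_i\notin Z$. From (9) we obtain

$$\mu_{e_i}\ge\min\{b_i,x\tilde\beta_i\},\qquad\text{and}\qquad e_i\in Z\ \text{ whenever }\ b_i/\tilde\beta_i\ge x.\tag{15}$$

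Let $N$ and $N'$ be the actual numbers of probes that reach $u$ and $u'$. Given these, the quadruples of counts at the $v_i$ are i.i.d. The ratio $b_i/\tilde\beta_i$ is a function of the $i$th quadruple that is homogeneous of degree one. It is smooth near the conditional mean and equals $N$ there. Its gradient is nonzero by Euler's identity. The limiting covariance of the quadruple is nonsingular, since the possible contributions of single probes include 0 and span $\mathbb R^4$.

The variables $(b_i/\tilde\beta_i-N)/\sqrt n$ therefore converge jointly to independent centered normal variables. Their standard deviation $\tau>0$ depends only on $\rho$. Put $x_0=N+\tau\sqrt n/10$. A standard normal variable exceeds $1/10$ with probability above $0.45$. By Hoeffding's inequality, at least $j/3$ indices have $b_i/\tilde\beta_i\ge x_0$, except with limiting probability $e^{-\Omega(j)}$. By (15), it now suffices to prove that $x<x_0$.

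*The bound on $x$.* Let $a_0$ be the count of the leaf link at $u$. If $x\ge x_0$, then (7), (15) and the monotonicity of $\Phi$ give

$$n_u\ge x_0(1-\bar\pi),\qquad\bar\pi=\Big(1-\frac{a_0}{x_0}\Big)\prod_{i=1}^j\max\Big\{1-\frac{b_i}{x_0},\,1-\tilde\beta_i\Big\}.\tag{16}$$

Put $\pi=\rho^{2j+1}$. By Hoeffding's inequality, $N$ and all the counts lie within $j\sqrt n$ of their means, except with probability $2(m+1)e^{-j^2}$. In that case, for large $n$, the first factor of $\bar\pi$ is $\rho+O(j/\sqrt n)$ and each other factor is $\rho^2+O(j/\sqrt n)$. Thus

$$\bar\pi\le\pi\,(1+C'j^2/\sqrt n),\qquad x_0\le n,$$

where $C'$ depends only on $\rho$.

Given $N$, the count $n_u$ is binomial with parameters $N$ and $1-\pi$. By Chebyshev's inequality, $n_u\le N(1-\pi)+\pi^{1/4}\sqrt n$ except with probability $\sqrt\pi$. Combining these bounds,

$$x_0(1-\bar\pi)-n_u\ge\sqrt n\,\Big(\frac{\tau(1-\pi)}{10}-C'j^2\pi-\pi^{1/4}\Big).$$

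For large $j$ the right side is positive, which contradicts (16). The exceptional probabilities sum to $e^{-\Omega(j)}$ in the limit. ∎

## VI. Hardness of Decomposition

### A. Approximation with Two Sources

A degree bound does not prevent numerical approximation. One might still approximate the MLE by solving each tree and exchanging information at the joint nodes a few times. If every round is in NC and there are polylogarithmically many rounds, the whole procedure is in NC. The next theorem rules out such a procedure unless P = NC.

**Theorem 6.** *Given a two-source network with at most four out-links per node, regular counts written in binary, and a link $e$, it is P-hard to approximate $\hat\theta_e$ within $0.04$.*

*Proof.* We reduce from the value problem for layered monotone circuits. The inputs form level 0 and have given truth values. Every node at level $\ell\ge1$ is an AND or OR gate with two wires from level $\ell-1$. Every node has at most two outgoing wires. Evaluating a specified gate is P-complete [16, §6.2].

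*Construction.* Let the circuit have $g$ nodes and top level $h\ge1$. Let $B$ be the least power of two with $B\ge C_0g$, where $C_0$ is a large absolute constant. Put

$$\varepsilon=1/B,\qquad M=B^{2h+3},\qquad A_\ell=B^{2h+2-\ell},\qquad U_\ell=A_\ell^2/M.$$

For $0\le\ell\le h$, $U_\ell$ is an integer and $B\le U_\ell\le\varepsilon A_\ell$. All $O(\cdot)$ constants below are absolute and independent of $C_0$.

Give each circuit node $u$ a number $\kappa_u$. It is 3 for a false input, 4 for a true input, 4 for an AND gate and 6 for an OR gate. The circuit nodes become internal nodes of the following network.

- One source serves the even levels and the other serves the odd levels. Each sends $M$ probes down a path, its *spine*, that ends at a receiver. The counts along a spine are $M-1,M-2,\dots$. The spine has one internal node for each circuit node that it serves, and a *feed link* joins the two.
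- Each input has two leaf links of count $A_0$.
- Each wire into level $\ell$ becomes a joint node. This node has an in-link of count $A_\ell$ from each end of the wire, and two leaf links of counts $A_\ell$ and $A_\ell+1$.
- The feed link of a node $u$ at level $\ell$ has count $\sum_{e\in\mathrm{out}(u)}n_e-\kappa_uU_\ell$.

The two ends of a wire are served by different sources, so paths are unique. A circuit node at level $\ell$ has two *heavy* out-links of count $A_\ell$ and at most two *light* out-links of count $\varepsilon A_\ell$. For a gate, the heavy links lead to its two input wires. Each feed count is $(2+O(\varepsilon))A_\ell$, and (4) follows. The construction uses logarithmic space.

From now on, all quantities are evaluated at the MLE. The *deficit* of a link is $\delta_e=n_e-\mu_e\ge0$. It vanishes on leaf links, and it can be positive only on lossless links. At an internal node, put $\Omega_v=\sum_{\mathrm{out}(v)}\mu_e-\sum_{\mathrm{in}(v)}\mu_e$. Then

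$$\Omega_v+\sum_{\mathrm{out}(v)}\delta_e=\Big(\sum_{\mathrm{out}(v)}n_e-n_v\Big)+\sum_{\mathrm{in}(v)}\delta_e.\tag{17}$$

By (7), the bounds (6) apply to $\Omega_v$. For a circuit node, put $y_u=M/W_u$. We show that $y_u$ is near 3 if $u$ is false and near 4 if $u$ is true.

*Step 1: a first bound.* The leaf link of a spine has zero deficit. Hence every internal spine node has $(1-\varepsilon)M\le W\le M$, and so $y_u\ge1$.

If the feed link of $u$ has a positive deficit, it is lossless, and $y_u\le1+2\varepsilon$. Otherwise, (17) bounds $\Omega_u$ and each outgoing deficit by $6U_\ell\le6\varepsilon A_\ell$. Then (6) gives

$$6U_\ell\ge\Omega_u\ge(1-6\varepsilon)^2U_\ell\,y_u.$$

In both cases $1\le y_u\le7$.

*Step 2: wires.* Let $v$ be the joint node of a wire into level $\ell$. Let its in-links be $e$ from $u$ and $e'$ from $u'$, in either order. By (17),

$$\delta_e+\delta_{e'}=\frac{A_\ell(A_\ell+1)}{W_v}-1.$$

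This is positive, because $W_v\le2M$.

Suppose that $\delta_e>0$. Then $\alpha_e=1$ and $W_v\ge W_u\ge M/7$. Both deficits are therefore $O(U_\ell)=O(\varepsilon A_\ell)$, and

$$\frac{\alpha_{e'}W_{u'}}{W_u}=\frac{\mu_{e'}}{\mu_e}=1+O(\varepsilon).$$

Since $\alpha_{e'}\le1$, this gives $y_u\ge y_{u'}-O(\varepsilon)$. It also gives $W_v=(2+O(\varepsilon))W_u$, so that

$$(\delta_e+\delta_{e'})/U_\ell=y_u/2+O(\varepsilon).$$

Write $f_e=\delta_e/U_\ell$. The argument applies to either in-link, and at least one deficit is positive. So there is an absolute constant $C_1$ such that

- (a) $0\le f_e\le y_u/2+C_1\varepsilon$;
- (b) $f_e=0$ if $y_u<y_{u'}-C_1\varepsilon$;
- (c) $f_e\ge y_u/2-C_1\varepsilon$ if $y_u>y_{u'}+C_1\varepsilon$.

*Step 3: circuit nodes.* Let $u$ be at level $\ell$. Its heavy links have $\mu_e=(1-O(\varepsilon))A_\ell$. Its light links have $\mu_e\le\varepsilon A_\ell$ and deficits $O(\varepsilon^2U_\ell)$. By (6), $\Omega_u=(y_u+O(\varepsilon))U_\ell$.

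Let $f_1,f_2$ be the deficits of the heavy links and $f_0$ the deficit of the feed link, all divided by $U_\ell$. Then (17) reads

$$y_u+f_1+f_2=\kappa_u+f_0+O(\varepsilon).$$

If $f_0>0$, then Step 1 and (a) make the left side at most $2+O(\varepsilon)$. This is impossible because $\kappa_u\ge3$. Hence

$$y_u+f_1+f_2=\kappa_u+O(\varepsilon).\tag{18}$$

At an input, $f_1=f_2=0$, so $y_u=\kappa_u+O(\varepsilon)$.

*Step 4: gates.* Let the two predecessors of gate $u$ have values $y_1,y_2$. Write $\kappa=\kappa_u$, and put

$$z=\operatorname{median}\big(y_1,\ y_2,\ \kappa,\ 2\kappa/3,\ \kappa/2\big).$$

The three constants are $\kappa/(1+i/2)$ for $i=0,1,2$. We claim that $|y_u-z|\le C_2\varepsilon$ for a large absolute constant $C_2$.

Suppose that $y_u>z+C_2\varepsilon$, and let $i$ of $y_1,y_2$ be at most $z$. At least $3-i$ of the constants are at most $z$, so $(1+i/2)z\ge\kappa$. By (c), the left side of (18) is at least

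$$(1+i/2)y_u-2C_1\varepsilon\ge\kappa+(C_2-2C_1)\varepsilon.$$

Suppose instead that $y_u<z-C_2\varepsilon$, and let $i$ of $y_1,y_2$ be less than $z$. At least $i+1$ of the constants are at least $z$, so $(1+i/2)z\le\kappa$. By (a) and (b), the left side of (18) is at most $\kappa-(C_2-2C_1)\varepsilon$. Both cases contradict (18) when $C_2$ is large, which proves the claim.

For $y_1,y_2\in\{3,4\}$, the median equals $\min(y_1,y_2)$ when $\kappa=4$ and $\max(y_1,y_2)$ when $\kappa=6$. The median is 1-Lipschitz in the maximum norm. By induction on the level, each $y_u$ is within $O((h+1)\varepsilon)=O(1/C_0)$ of 3 if $u$ is false, and of 4 if $u$ is true.

The feed link of the output gate has $\hat\theta_e=1-1/y_u+O(\varepsilon)$. For large $C_0$, this is within $0.001$ of $2/3$ if the output is false and of $3/4$ if it is true. An approximation within $0.04$ distinguishes the two cases. ∎

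### B. General Topology vs. Tree Topology

Theorems 2 and 6 use the same input encoding. Assuming P $\ne$ NC, they place the limit of fast parallel approximation exactly between one source and two.

The reduction uses high loss rates and counts that are exponential in the depth of the circuit. It says nothing about polynomially bounded counts. It also gives no lower bound on sequential time, and Lemma 1 shows that the problem remains a concave maximization.

## VII. Conclusion

The local equations of [1] and [4] treat trees and general topologies alike. This similarity ends when loss rates are required to be nonnegative. For regular data, the MLE on a tree needs polynomials of degree at most $r$ and can be approximated in NC. On a general topology, a fixed number $j\ge1$ of merges raises the worst-case degree to $\Theta(r^{j+1})$. Two sources suffice for degree exponential in the number of links, and for P-hardness of approximation with counts written in binary.

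If all true loss rates lie in $(0,1)$ and the sample is large, the local estimator is the MLE with high probability [4]. Theorems 4 and 5 show that this guarantee cannot be extended to all networks with lossless inner links by any exact estimator that solves only polynomials of subexponential degree.
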